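# THE COST OF ABSORBING SIDE CONSTRAINTS INTO A GENERALIZED MARKOV DECISION PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *We ask how large a pure Leontief program must be in order to replace a transient Markov decision process with $r$ side constraints. The side constraints are enforced by an exact penalty, the new objective must depend affinely on the old one, and the optimal value must be correct to within $\varepsilon$ for every objective. For fixed $r$, and up to factors polynomial in the size and horizon of the process, $\varepsilon^{-r/2}$ states suffice. This is the square root of the number used by the classical budget grid. For programs with boundedly many non-zero elements per column, the exponent $r/2$ cannot be lowered. For acyclic networks it is also the exact exponent for the number of variables, with no restriction on the columns. When $\varepsilon=0$, one side constraint on a network of size $N$ can force $2^{\Omega(\sqrt N)}$ variables.*

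## 1. INTRODUCTION

This paper studies how much a Leontief program must grow in order to absorb a few side constraints. The question is suggested by Koehler [12], whose generalized Markov decision process was motivated by programs of the form

$$\text{Max } c'x\quad\text{S.T.}\quad Bx=b,\quad Ex=d,\quad x\ge 0. \tag{1.1}$$

Here $b\ge0$, each column of $B$ has at most one positive element, and $E$ has a small number $r$ of rows. Without the side constraints $Ex=d$, the program can be solved by value iteration, with no matrix inversion. One would like to rewrite (1.1) as a larger program of this pure type.

The classical device is to make the unspent part of $d$ a component of the state [3, 5, 17] and to round it to a grid; see [16] for a recent version. The usual error bound is proportional to the mesh, so accuracy $\varepsilon$ multiplies the number of states by $\varepsilon^{-r}$. This is Bellman's curse of dimensionality. However, the processes of [11, 12] allow cycles, arbitrary gains, non-transient policies and non-positive columns, and their states need not be budgets.

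We show that half of the exponent can be removed and that the other half cannot. We treat transient processes, replace the side constraints by an exact penalty, and ask for one Leontief program, with objective affine in $c$, whose value is within $\varepsilon$ for every $c$. Fix $r$ and ignore factors polynomial in the size and horizon of the process. The results are as follows.

1. There is always such a program with $\varepsilon^{-r/2}$ rows and at most $2r+3$ non-zero elements per column. For acyclic networks it has $\varepsilon^{-r/2}$ columns (Theorem 3.1).
2. Even for acyclic networks, no smaller exponent is possible for the number of columns, or for the number of rows when the columns are sparse (Theorem 5.1). The coefficients and the horizon of the new program are unrestricted.
3. For $\varepsilon=0$ and $r=1$, a network of size $N$ can require $2^{\Omega(\sqrt N)}$ columns (Theorem 4.3).

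Leontief programs were proposed as a general model of dynamic programming in [15]. The earlier lower bounds known to us do not reach the present question. Those of [6] concern continuous problems given by an oracle. Those of [10] concern acyclic recursions without averaging. Bounds through extension complexity, as in [9], give nothing here, since (1.1) is itself a small linear program. The exponent $r/2$ also occurs in the approximation of a single convex function [7], but the pieces used there would depend on $c$.

Our lower bounds do not apply to methods that solve a sequence of Leontief programs with adaptively chosen multipliers. Also, for processes with chance moves, we leave the exponent for the number of columns between $r/2$ and $r$.

## 2. PROBLEM STATEMENT

Let $B$ be $m\times n$ with $N$ non-zero elements, and let $K=\{x\ge0: Bx=b\}$. We write $B_j$ for column $j$, $e_i$ for a unit vector and $e$ for a vector of ones.

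**Assumption A**

*Each column has the form $B_j=e_{i(j)}-p_j$ with $p_j\ge0$ and $e'p_j\le1$, and so is an action in state $i(j)$. Every state has an action. From every state and under every policy, the expected number of steps before termination is at most $H$. The vector $b$ is a probability vector and the elements of $E$ lie in $[-1,1]$.*

Under Assumption A, $K$ is the polytope of expected action counts of arbitrary policies, and its extreme points come from deterministic stationary policies [1, 19]. We speak of an *acyclic network* when $b$ is a unit vector and each $p_j$ is a unit vector or zero.

Define

$$z(c)=\max\{c'x-\|Ex-d\|_1 : x\in K\}. \tag{2.1}$$

If (1.1) is feasible, a positive scaling of $c$ gives it optimal multipliers $\lambda$ for $Ex=d$ with $\|\lambda\|_\infty\le1/2$. Then $z(c)$ is the value of (1.1). Moreover, any $x\in K$ within $\varepsilon$ of the maximum in (2.1) has $c'x\ge z(c)-\varepsilon$ and $\|Ex-d\|_1\le2\varepsilon$.

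An *$\varepsilon$-reformulation* consists of a matrix $\hat B$ with at most one positive element per column, a vector $\hat b\ge0$, a real matrix $W$ and a real vector $g$ such that

$$\hat z(c)=\sup\{c'W\hat x-g'\hat x : \hat B\hat x=\hat b,\ \hat x\ge0\} \tag{2.2}$$

satisfies $|\hat z(c)-z(c)|\le\varepsilon$ for all $c\in R^n$. Its rows and columns are those of $\hat B$. Every essentially Leontief matrix in the sense of [12] is allowed.

Column $j$ is *$\kappa$-sparse* if $\hat B_j$ and $W_j$ each have at most $\kappa$ non-zero elements. A reformulation is $\kappa$-sparse if all its columns are. Some such condition is needed when rows are counted, because one row suffices if every basic solution of (2.1) is given its own column.

**PROPOSITION 2.1:** *An $\varepsilon$-reformulation has the following properties.*

(a) *Every feasible $\hat x$ satisfies $W\hat x\in K$ and $\|EW\hat x-d\|_1\le g'\hat x+\varepsilon$.*

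(b) *If $x$ is feasible for (1.1), then $x=W\hat x$ for some feasible $\hat x$ with $g'\hat x\le\varepsilon$.*

*Proof:* Let $f(x)=\|Ex-d\|_1$ on $K$ and $f=+\infty$ elsewhere. Let $\hat f(x)$ be the minimum of $g'\hat x$ over feasible $\hat x$ with $W\hat x=x$. Since $\hat z(0)$ is finite, both functions are proper, convex and polyhedral. Their conjugates are $z$ and $\hat z$. Conjugating again gives $f-\varepsilon\le\hat f\le f+\varepsilon$. □

Our lower bounds use only (a) and (b). Taking $g=0$, they therefore also cover every linear image of a Leontief polyhedron that contains the feasible set of (1.1) and lies in $\{x\in K:\|Ex-d\|_1\le\varepsilon\}$.

## 3. A REFORMULATION BY REPETITION

We run the process many times against one common account. Rounding errors of size $h$ then form a random walk, which leaks through the limits of the account at a rate of order $h^2$. Linking copies of a problem under one budget is familiar from [8], and a similar square law for buffers appears in [4]. The transfers used at chance moves are in the spirit of [5].

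**THEOREM 3.1:** *Suppose Assumption A holds and $0<\varepsilon\le1$. Put $\Gamma_0=(H^2\log(2m)/\varepsilon)^{r/2}$. There is a $(2r+3)$-sparse $\varepsilon$-reformulation with $O(N\Gamma_0)$ rows and $O(N\Gamma_0^2)$ columns. For an acyclic network it has $O(N\Gamma_0)$ columns. It is a transient Markov decision process with horizon $O(H^2\log(2m)/\varepsilon)$. The implied constants depend only on $r$.*

*Proof:* Add two nodes, *start* and *end*, and send all terminating probability to *end*. Realize $b$ and each transition distribution by a balanced tree of two-way chance nodes. There are $O(N)$ nodes in all, and no chance nodes in the case of an acyclic network. A passage from *start* to *end* is a *round*. Its expected number of moves is at most $H'=(H+1)(1+\lceil\log_2(m+1)\rceil)$. Set

$$R=2H\big(1+(r+1)^2\big),\qquad \eta=\frac{\varepsilon}{4rR},\qquad h=\frac{R}{\lceil(2rRH'/\varepsilon)^{1/2}\rceil}.$$

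The grid $\Gamma=hZ^r\cap[-R,R]^r$ has $O(\Gamma_0)$ points.

To *settle* a vector $u$, clip each coordinate to $[-R,R]$, obtaining $\bar u$, and pay $\eta\|u-\bar u\|_1$. Then replace $\bar u$ by a random corner of a grid cube containing it, using a distribution with mean $\bar u$ on at most $r+1$ corners.

The new process has states $(\nu,\beta)$, where $\nu$ is a node and $\beta\in\Gamma$. It begins at (*start*, $0$). The node moves as before, and the account $\beta$ changes as follows.

- At *start*, settle $\beta+d$.
- At an original state, choose an action $j$ and settle $\beta-E_j$. The corresponding column of $W$ is $\eta e_j$.
- At a chance node with successors $\nu_1,\nu_2$ of probabilities $p\le1/2$ and $1-p$, choose a transfer $\tau\in\Gamma$. Settle $\beta+\tau$ on moving to $\nu_1$, and $\beta-p\tau/(1-p)$ on moving to $\nu_2$.
- At *end*, with probability $\eta$ stop and pay $\eta\|\beta\|_1$. Otherwise go to (*start*, $\beta$).

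All other columns of $W$ are zero, and $g$ lists the expected payments. The expected number of rounds is $1/\eta$. The claims on size, sparsity and horizon follow.

Under any policy the expected action counts of each round lie in $K$, so $x=W\hat x\in K$. Transfers and roundings have mean zero. Let $C^+$ and $C^-$ be the vectors of total amounts clipped at $R$ and at $-R$, and let $\beta^*$ be the final account. Then

$$Ex-d=\eta\,\mathbb E\,(C^--C^+-\beta^*). \tag{3.1}$$

Hence $\|Ex-d\|_1\le g'\hat x$ and $\hat z(c)\le z(c)$.

For the reverse bound, let $x^0$ attain (2.1). Let $x$ be an extreme point of $K\cap\{Ex=Ex^0\}$ maximizing $c'x$. It also attains (2.1), and it lies on a face of $K$ of dimension at most $r$. Thus $x=\sum_t\alpha_tx^t$ is a convex combination of at most $r+1$ extreme points, given by deterministic policies $\delta_t$.

Assign policies to rounds in advance, as follows. With $U$ uniform on $[0,1)$, give $\delta_1$ the rounds $k$ for which $\lfloor U+k\alpha_1\rfloor>\lfloor U+(k-1)\alpha_1\rfloor$. Renumber the remaining rounds and repeat with an independent offset and rate $\alpha_2/(1-\alpha_1)$, and so on. Each round receives $\delta_t$ with probability $\alpha_t$, so $W\hat x=x$. Each stage adds less than one to the counting error. Hence the number $n_t(k)$ of uses of $\delta_t$ in the first $k$ rounds satisfies $|n_t(k)-\alpha_tk|\le r+1$.

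Let $V(\nu)\in[-H,H]^r$ be the expected sum of the $E_j$ over the rest of the round under its policy, with $V=0$ at *start* and *end*. At a chance node choose $\tau\in\Gamma$ nearest to $V(\nu_1)-V(\nu)$. When $k$ moves out of *start* have been made, put

$$Z=\beta-V(\nu)+\sum_t\big(n_t(k)-\alpha_tk\big)Ex^t .$$

Initially $Z=0$, and always $\|Z-\beta\|_\infty\le R/2$. Before settlement, a move out of *start* changes $Z$ by $d-Ex$, and a decision leaves $Z$ unchanged. A chance move changes each coordinate by an amount of mean zero and modulus at most $h/2$.

Now fix one coordinate, and let $f$ be that coordinate of $Ex-d$. By symmetry suppose $f\ge0$, and consider $\max(Z,0)^2$ in this coordinate. The change by $-f$ does not increase it. A chance move and a rounding each increase its expectation by at most $h^2/4$. Clipping at $-R$ leaves it zero. Clipping an amount $u$ at $R$ decreases it by at least $Ru$, since $Z\ge R/2$ afterwards. Therefore $R\,\mathbb EC^+\le h^2H'/(2\eta)$.

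By (3.1), the expected payment in this coordinate is

$$\eta\,\mathbb E\,(C^++C^-+|\beta^*|)\le f+2\eta R+h^2H'/R\le f+\varepsilon/r .$$

Summing over coordinates gives $g'\hat x\le\|Ex-d\|_1+\varepsilon$. So $\hat z(c)\ge z(c)-\varepsilon$. □

Since the new process is transient, value iteration on it converges from every starting vector. An optimal $\hat x$ gives a point $W\hat x$ within $\varepsilon$ of the maximum in (2.1). The saving in states is paid for by a longer horizon.

## 4. STRUCTURAL PROPERTIES OF REFORMULATIONS AND THE EXACT CASE

Both lower bounds use the following acyclic network. Its wide layers serve to hide a path, as in [18].

Let $w,D,L\ge2$ be integers, and put $M=w^D$ and $H=LD$. There are layers $0,\dots,H$. Layer $0$ is the source, layer $H$ is the sink, and every other layer has $w$ nodes. The arcs from layer $t-1$ to layer $t$ form *stage* $t$. The stages are grouped, in order, into $L$ *segments* of $D$ stages. A node *belongs* to the segment containing the arcs that leave it.

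Any two nodes in consecutive layers are joined by $w^r$ parallel arcs, one for each $\phi\in\{0,\dots,w-1\}^r$. In the $u$-th stage of a segment, such an arc has the column $w^{-u}\phi$ in $E$. The matrix $B$ is the incidence matrix without the row of the sink, and $b$ is the unit vector of the source. Assumption A holds.

For a source-sink path $\pi$, let $\pi_t$ be its arc in stage $t$, and let $a_\ell$ be the sum of the $E_{\pi_t}$ over segment $\ell$. The vector $a_\ell\in\{0,1/M,\dots,1-1/M\}^r$ determines these columns through its digits in base $w$. For a uniformly random path, the $a_\ell$ and the nodes visited are independent and uniform. Call $\pi$ *feasible* if $\sum_\ell a_\ell=d$. We always choose $d$ so that a feasible path exists.

Fix an $\varepsilon$-reformulation. Delete the columns whose variables vanish in every feasible solution, so that some feasible solution is strictly positive. A row with no positive element is then zero, with right-hand side zero, and we delete it too. There are now no more rows than columns. Add a *root* row $o$ and the column $e_o-\hat b$, with zeros in $W$ and $g$, and replace the right-hand side by $e_o$. Finally, scale the columns so that all positive elements equal one. These steps preserve (a) and (b) of Proposition 2.1.

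**LEMMA 4.1:** *There is a matrix $\Theta$ such that $\bar W=W-\Theta\hat B$ is non-negative and agrees with $W$ on feasible solutions. There are also labels $y_k\in R^m$ and $\beta_k\in R^r$, one pair for each row $k$, such that*

$$\sum_k\hat B_{kj}\,y_k=B\bar W_j\quad\text{for every column } j, \tag{4.1}$$

$$\sum_j\hat x_j\Big\|\sum_k\hat B_{kj}\,\beta_k-E\bar W_j\Big\|_1\le r(g'\hat x+\varepsilon)\quad\text{for every feasible }\hat x. \tag{4.2}$$

*Proof:* Each arc is avoided by some feasible path, since nodes can be changed without changing the $a_\ell$. So each coordinate of $W\hat x$ has minimum zero. Optimal dual solutions of these minimizations are the rows of $\Theta$.

The function $B\bar W\hat x$ is constant on the feasible set, which contains a positive point. Its coordinates therefore lie in the row space of $\hat B$. This is (4.1).

Let $\gamma'$ be row $\rho$ of $E\bar W$. By Proposition 2.1(a) and duality, there are $u$ and $v$ with

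$$\hat B'u\ge\gamma-g,\qquad u_o\le d_\rho+\varepsilon,\qquad \hat B'v\le\gamma+g,\qquad v_o\ge d_\rho-\varepsilon .$$

Then $|\hat B'(u+v)/2-\gamma|\le g+\hat B'(u-v)/2$ componentwise. Take $(u_k+v_k)/2$ as coordinate $\rho$ of $\beta_k$. Multiplying by $\hat x$ and summing over $\rho$ gives (4.2). □

The labels do not depend on a path. For each row $k$, let $X_k(t)$ be the sum of the coordinates of $y_k$ over layers $0,\dots,t-1$, and let $\mu_k=\sum_{t=1}^HX_k(t)$. For any path $\pi$ define the *error*

$$\xi_k=\beta_k-\sum_{t=1}^H X_k(t)\,E_{\pi_t}. \tag{4.3}$$

Row $k$ *touches* a segment if $y_k$ is non-zero at a node belonging to it. On any run of consecutive untouched segments, $X_k(t)$ is constant. We write $X_k^\ell$ for its value on an untouched segment $\ell$. Such a segment contributes $X_k^\ell a_\ell$ to the sum in (4.3).

The *footprint* of column $j$ is a set of nodes. It consists of the tails of the arcs in the support of $\bar W_j$, together with the supports of all $y_k$ with $\hat B_{kj}\ne0$.

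**LEMMA 4.2:** *Let $\pi$ be feasible. There is a set $I$ of rows containing $o$ and, for each $i\in I$, a number $\hat x_i>0$ and a column of the form $e_i-\sum_{k\in I}p_{ik}e_k$ with $p_{ik}\ge0$, called column $i$, with the following properties. For a scalar or vector function $F$ on $I$, put*

$$(\partial F)_i=F_i-\sum_{k\in I}p_{ik}F_k,\qquad \langle F\rangle=\sum_{i\in I}\hat x_i\|(\partial F)_i\|_1 .$$

(a) *The map $\partial$ is invertible, and $\sum_i\hat x_i(\partial F)_i=F_o$ for every $F$.*

(b) *The footprints of these columns lie on $\pi$.*

(c) *For $i\in I$ and every stage $t$, $X_i(t)\ge0$, $X_o(t)=1$ and $(\partial X(t))_i\ge0$. The last is an equality if the footprint of column $i$ has no node in the segment containing $t$.*

(d) $\langle\xi\rangle\le2r\varepsilon$.

*Proof:* The incidence vector of $\pi$ is an extreme point of $K$, so the feasible $\hat x$ mapped to it form a face. Choose an extreme point $\hat x$ of this face minimizing $g'\hat x$. Then $g'\hat x\le\varepsilon$.

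We follow [20]. Let $I$ consist of the rows having a positive element in a column of the support of $\hat x$. Every other row vanishes on the support, because the right-hand side is non-negative. The columns of the support are independent and each has at most one positive element. So they correspond one-to-one with $I$ and form a non-singular matrix. This gives (a). Since $\hat x_i>0$ and $\sum_i\hat x_ip_{ik}\le\hat x_k$, the matrix $(p_{ik})$ has spectral radius at most one. By non-singularity the radius is less than one, so $\partial^{-1}\ge0$.

Since $\bar W\ge0$, the columns $\bar W_i$, $i\in I$, are supported on $\pi$. So are the non-negative flows $f_i$ defined by $(\partial f)_i=\bar W_i$, and $f_o$ is the incidence vector of $\pi$. By (4.1), $y_i=Bf_i$. This proves (b) and shows that $X_i(t)$ is the value of $f_i$ on $\pi_t$, which gives (c). Finally $\xi_i=\beta_i-Ef_i$, so (d) follows from (4.2). □

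**THEOREM 4.3:** *Take $r=1$, $w=2$ and $L=D+1$, so that $N=O(D^2)$. For a suitable $d$, every $0$-reformulation has at least $2^D/(D+2)-1$ columns.*

*Proof:* Choose $d$ so that at least $M^{L-1}/L$ sequences $(a_\ell)$ have sum $d$. Let $S$ be the number of columns after normalization, and suppose $S(D+2)<2^D$. Draw $\pi$ uniformly from the feasible paths.

Suppose row $k$ has $X_k^\ell\ne X_k^{\ell'}$ on two untouched segments. The equations $\sum a_\ell=d$ and $\xi_k=0$ then determine $a_\ell$ and $a_{\ell'}$ from the other terms. So $\xi_k=0$ has probability at most $L/M$. A given footprint with more than $D$ nodes lies on $\pi$ with probability at most $2^{-D}$. These probabilities sum to less than one, so we may fix $\pi$ avoiding all these events.

By Lemma 4.2, $\xi=0$ on $I$. Hence each $k\in I$ has one common value $\Psi_k$ of $X_k^\ell$ on all its untouched segments. The footprint of each column $i\in I$ misses one of the $D+1$ segments, so $(\partial\Psi)_i=0$ by Lemma 4.2(c). Thus $\Psi=0$, whereas $\Psi_o=1$. □

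## 5. THE APPROXIMATE CASE

**THEOREM 5.1:** *Fix $r\ge1$, $\kappa\ge1$ and $0<\gamma<1/2$. For every sufficiently small $\varepsilon>0$ there is an acyclic network with $r$ side constraints, satisfying Assumption A with $N\le\varepsilon^{-\gamma}$ and $H$ independent of $\varepsilon$, for which:*

(a) *every $\varepsilon$-reformulation has at least $\varepsilon^{-r/2+\gamma}$ columns;*

(b) *every $\kappa$-sparse $\varepsilon$-reformulation has at least $\varepsilon^{-r/2+\gamma}$ rows.*

The errors $\xi_k$ need no longer vanish, since Theorem 3.1 lets them wander. Lemma 4.2(d) says only that they nearly form a martingale. Lemma 5.5 limits how much such a martingale can move when there are few rows, and Lemma 5.3 supplies a path that forces it to move more.

We use the network of Section 4 with the constants

$$D=\Big\lceil\frac{2(r+2)}{\gamma}\Big\rceil,\qquad s=D\big((r+3)\kappa+r+1\big),\qquad q=\Big\lceil\frac{r^3+2r+1}{2\gamma}\Big\rceil,$$

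$$Q=2q(s+2)^2,\qquad L=(Q+1)2^Q(s+1),$$

and with

$$w=\lceil\varepsilon^{-1/D}\rceil,\qquad h=700\,rHQL\,\varepsilon,\qquad S=\lfloor\varepsilon^{-r/2+\gamma}\rfloor+1 .$$

Implied constants in this section depend only on $r,\kappa,\gamma$. We have $1/\varepsilon\le M=O(1/\varepsilon)$ and $N=O(w^{r+2})=O(\varepsilon^{-\gamma/2})$.

Call a feasible path *central* if every $a_\ell$ lies in $[1/4,3/4]^r$. The sum of the $a_\ell$ takes $O(M^r)$ values. We can therefore choose $d$ so that a uniformly random path is central with probability $\Omega(\varepsilon^r)$.

Suppose (a) or (b) fails. After normalization we then have a reformulation with at most $S$ rows, in which all but at most $S$ columns are $\kappa$-sparse. We derive a contradiction.

**LEMMA 5.2:** *There is a set $\mathcal T$ of $O(S^{r^2})$ matrices $T$ of order $r$, each with $\|T\|_2\le\sqrt r$ and $1/|\det T|=O(S)$, having the following property. For every closed convex $\Lambda\subseteq[-1,1]^r$ of volume at least $2^r/S$, there are $\lambda^0\in\Lambda$ and $T\in\mathcal T$ with*

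$$\max_{\lambda\in\Lambda}\,(\lambda-\lambda^0)'u\ge\|Tu\|_2\quad\text{for all }u\in R^r .$$

*Proof:* By John's theorem, $\Lambda$ contains an ellipsoid with at least $r^{-r}$ times its volume. Write it as $\{\lambda^0+T_0'v:\|v\|_2\le1\}$. The inequality holds for $T_0$. Also $\|T_0\|_2\le\sqrt r$ and $|\det T_0|=\Omega(1/S)$, so the least singular value of $T_0$ is $\Omega(1/S)$. Round the elements of $T_0/2$ to a fixed grid whose mesh is a small enough constant times $1/S$. The result $T$ satisfies $\|T_0u\|_2/4\le\|Tu\|_2\le\|T_0u\|_2$ for all $u$. Let $\mathcal T$ consist of all matrices so obtained. □

A *pattern* consists of a matrix $T\in\mathcal T$, rows $i,k_1,\dots,k_q$ with $\mu_i>0$, and segments $\ell_j<\ell_j'$ for $j=1,\dots,q$, subject to three conditions:

- the windows $\{\ell_j,\dots,\ell_j'\}$ are disjoint;
- row $k_j$ touches neither $\ell_j$ nor $\ell_j'$;
- rows $i,k_1,\dots,k_{j-1}$ touch no segment of window $j$.

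A path *realizes* the pattern if, for every $j$,

$$a_{\ell_j}+a_{\ell_j'}\in[\tfrac12,\tfrac32]^r\qquad\text{and}\qquad\Big\|T\Big(\xi_{k_j}-\frac{\mu_{k_j}}{\mu_i}\,\xi_i\Big)\Big\|_2<h\,\big|X_{k_j}^{\ell_j}-X_{k_j}^{\ell_j'}\big| . \tag{5.1}$$

**LEMMA 5.3:** *For small $\varepsilon$, some central path contains no footprint with more than $s$ nodes and realizes no pattern.*

*Proof:* Draw $\pi$ uniformly from all paths. It suffices to show that each of the two failures has probability $O(\varepsilon^{r+1})$.

We first count footprints. For a $\kappa$-sparse column $j$, there are at most $(S+1)^\kappa$ choices for the rows it meets. The vector $\bar W_j$ lies in the span of the corresponding columns of $\Theta$ and at most $\kappa$ unit vectors. In a subspace of dimension at most $2\kappa$, the vectors have at most $(n+1)^{2\kappa}$ distinct supports, because each zero set is determined by at most $2\kappa$ of its coordinate equations. So the number of distinct footprints is at most

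$$S+(S+1)^\kappa(n+1)^{3\kappa}\le\varepsilon^{-(r+3)\kappa}.$$

A set of more than $s$ nodes lies on $\pi$ with probability at most $w^{-s}\le\varepsilon^{s/D}$. The first failure thus has probability at most $\varepsilon^{r+1}$.

Now fix a pattern and an index $j$. Condition on $a_{\ell_j}+a_{\ell_j'}$ and on all the other $a_\ell$. The functions $X_i,X_{k_1},\dots,X_{k_{j-1}}$ are constant on window $j$. So the conditioning determines $\xi_i,\xi_{k_1},\dots,\xi_{k_{j-1}}$, and decides (5.1) for all earlier indices.

If the first requirement of (5.1) holds, $a_{\ell_j}$ is conditionally uniform on at least $(M/3)^r$ grid points. Moreover, $\xi_{k_j}$ is a constant minus $(X_{k_j}^{\ell_j}-X_{k_j}^{\ell_j'})a_{\ell_j}$. The second requirement is therefore impossible, or confines $a_{\ell_j}$ to an ellipsoid $\|T(a-a^0)\|_2<h$.

Since $1/M\le h$, the cubes of side $1/M$ centered at the grid points of this ellipsoid lie in a constant enlargement of it. The ellipsoid thus contains $O(M^rh^rS)$ grid points, and (5.1) has conditional probability $O(\varepsilon^rS)$. Consequently the pattern is realized with probability $O((\varepsilon^rS)^q)$.

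There are $O(S^{r^2+1+q})$ patterns. The second failure therefore has probability

$$O\big(S^{r^2+1}(\varepsilon^rS^2)^q\big)=O\big(\varepsilon^{-r(r^2+1)+2\gamma q}\big)=O(\varepsilon^{r+1}).\qquad\square$$

Fix such a path, and take $I$, $\partial$ and $\langle\cdot\rangle$ from Lemma 4.2. Each column $i\in I$ has a footprint of at most $s$ nodes. In particular, each row in $I$ touches at most $s$ segments.

**LEMMA 5.4:** *Let $\{F^\alpha\}$ be a non-empty family of real functions on $I$ with $|\partial F^\alpha|\le\Delta$ for all $\alpha$. If $F$ is their pointwise supremum or infimum, then $\langle F\rangle\le3\sum_i\hat x_i\Delta_i$.*

*Proof:* The family is bounded because $\partial$ is invertible. By changing signs we may take $F$ to be the supremum. Since $p_{ik}\ge0$, we have $F^\alpha_i\le\Delta_i+\sum_kp_{ik}F_k$, and so $\partial F\le\Delta$. By Lemma 4.2(a), $|F_o|\le\sum_i\hat x_i\Delta_i$ and

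$$\langle F\rangle=2\sum_i\hat x_i\max\big((\partial F)_i,0\big)-F_o .$$

The bound follows. □

Put $\omega_k=12r\varepsilon\mu_k$. By Lemma 4.2(c), $\omega\ge0$ on $I$ and $\langle\omega\rangle=\omega_o=12rH\varepsilon$. Call $i\in I$ *live* if $\|\xi_i\|_1<\omega_i$. The root is live, since $\|\xi_o\|_1\le\langle\xi\rangle\le2r\varepsilon$.

The next lemma is a discrete relative of the Alexandrov–Krylov estimate for diffusions [13]. Its partition into cells of equal volume is that of [2].

**LEMMA 5.5:** *There is a function $\Delta$ on $I$ with $\sum_i\hat x_i\Delta_i\le56rH\varepsilon$ for which the following holds. Each live $i$ has a matrix $T_i\in\mathcal T$ and a function $G^i$ on $I$ such that $G^i_i=0$, $|\partial G^i|\le\Delta$, and*

$$G^i_k\ge\Big\|T_i\Big(\xi_k-\frac{\mu_k}{\mu_i}\,\xi_i\Big)\Big\|_2\quad\text{for all }k\in I .$$

*Proof:* Let $u_1,\dots,u_{S'}$ be the distinct vectors $\xi_i/\omega_i$ with $i$ live. Then $S'\le S$ and $\|u_t\|_1<1$. For $\psi\in R^{S'}$ and $\lambda\in[-1,1]^r$, put $\varphi(\lambda)=\max_t(\lambda'u_t-\psi_t)$. Let $\Lambda_t$ be the convex set on which term $t$ attains the maximum.

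Consider the mean of $\varphi$ over the cube plus the mean of the $\psi_t$. This function of $\psi$ is unchanged when a constant is added to all coordinates. On the set $\min_t\psi_t=0$ we have $|\varphi|\le1$, so there the function tends to infinity with $\psi$. It therefore has a global minimizer in that set, which we fix. Its partial derivatives are $1/S'-2^{-r}\operatorname{vol}\Lambda_t$, so every $\Lambda_t$ has volume $2^r/S'$.

Define

$$F^\lambda_k=\lambda'\xi_k-\varphi(\lambda)\omega_k,\qquad \Phi_k=\max_{\lambda\in[-1,1]^r}F^\lambda_k,\qquad \Delta^0=\|\partial\xi\|_1+|\partial\omega| .$$

Then $|\partial F^\lambda|\le\Delta^0$ and $\sum_i\hat x_i\Delta^0_i\le14rH\varepsilon$. By Lemma 5.4, $\Delta=\Delta^0+|\partial\Phi|$ has the required sum.

Let $i$ be live, with $\xi_i/\omega_i=u_t$. Apply Lemma 5.2 to $\Lambda_t$ to obtain $\lambda^0$ and $T_i$, and put $G^i=\Phi-F^{\lambda^0}$. Then $|\partial G^i|\le\Delta$. We have $F^\lambda_i\le\omega_i\psi_t$ for all $\lambda$, with equality on $\Lambda_t$, so $G^i_i=0$. For $\lambda\in\Lambda_t$,

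$$G^i_k\ge F^\lambda_k-F^{\lambda^0}_k=(\lambda-\lambda^0)'(\xi_k-\omega_ku_t).$$

Since $\omega_ku_t=(\mu_k/\mu_i)\xi_i$, maximizing over $\Lambda_t$ finishes the proof. □

Call a segment $\ell$ *bad* for a live row $i$ if there are a row $k\in I$ and a segment $\ell'$, with $\ell<\ell'\le\ell+s+1$, such that $k$ touches neither segment and $G^i_k<h|X_k^\ell-X_k^{\ell'}|$.

**LEMMA 5.6:** *At most $Q$ segments are bad for any live row.*

*Proof:* Suppose $i$ has more. We choose bad segments $\ell_j$, with witnesses $k_j$ and $\ell_j'$, for $j=1,\dots,q$ in turn. At step $j$, the window must avoid the earlier windows and all segments touched by $i,k_1,\dots,k_{j-1}$. There are at most $2q(s+2)$ such segments, and each excludes at most $s+2$ values of $\ell_j$. So a choice is always available. Together with $T_i$ these choices form a pattern. By centrality and Lemma 5.5 our path realizes it, contrary to Lemma 5.3. □

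It remains to construct a substitute for the function $\Psi$ of Theorem 4.3. The bisection below is related to the lower bound for reversible pebbling of a line [14].

*Proof of Theorem 5.1:* By Lemma 5.6 and the choice of $L$, there is a run $J$ of $2^Q(s+1)$ consecutive segments, none of them bad for the root. For $v\in J$ define

$$U^v_k=h^{-1}\min\{G^i_k : i\text{ is live and } v\text{ is not bad for }i\}.$$

The root is always among these $i$. Thus $U^v\ge0$, $U^v_o=0$, and $\langle U^v\rangle\le168rH\varepsilon/h$ by Lemmas 5.4 and 5.5. For a live row $i$, at most $Q$ of the numbers $U^v_i$ are positive.

If $\ell<\ell'$ in $J$ are untouched by $k\in I$, then

$$|X_k^\ell-X_k^{\ell'}|\le\sum_{\ell\le v<\ell'}U^v_k . \tag{5.2}$$

Indeed, successive untouched segments are at most $s+1$ apart. For such a pair the left side is at most $U^\ell_k$, by the definition of a bad segment. The general case follows by addition.

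Bisect $J$ repeatedly. For $0\le t\le Q$, let $J_t(\ell)$ be the block containing $\ell$ after $t$ bisections. The final blocks have $s+1$ segments. Put

$$\Pi^\ell_k=\sum_{t=1}^Q\ \sum_{v\in J_t(\ell)}U^v_k,\qquad \Psi_k=\max\{X_k^\ell-\Pi_k^\ell:\ \ell\in J\text{ is untouched by }k\}.$$

Then $\Psi_o=1$ and $\Psi_k\le\mu_k$.

Let $i$ be live, and *mark* the segments $v$ with $U^v_i>0$. We claim that the maximum defining $\Psi_i$ is attained in a final block with no mark. Suppose it is attained at $\ell$ and that $J_Q(\ell)$ has a mark. The numbers of marks in $J_0(\ell),\dots,J_Q(\ell)$ are non-increasing and lie between $1$ and $Q$. So for some $t\ge1$ the block $J_{t-1}(\ell)\setminus J_t(\ell)$ has no mark. Choose $\ell'$ in this block, untouched by $i$. By (5.2),

$$X_i^\ell-X_i^{\ell'}\le\sum_{v\in J_t(\ell)}U^v_i\le\Pi^\ell_i-\Pi_i^{\ell'} .$$

Hence $\ell'$ also attains the maximum, which proves the claim.

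Within an unmarked final block, all untouched segments have the same $\Pi_i^\ell$ and, by (5.2), the same $X_i^\ell$. One of its $s+1$ segments contains no node of the footprint of column $i$. This segment $\ell$ attains $\Psi_i$ and is untouched by every $k$ with $p_{ik}>0$. By Lemma 4.2(c), $X_i^\ell=\sum_kp_{ik}X_k^\ell$. Therefore, for every live $i$,

$$(\partial\Psi)_i\le-(\partial\Pi^\ell)_i\le Q\sum_{v\in J}|(\partial U^v)_i| . \tag{5.3}$$

Finally, let $Y_k=\|\xi_k\|_1/(12r\varepsilon)$. Lemma 5.4, applied to the functions $\lambda'\xi$ with $\|\lambda\|_\infty\le1$, gives $\langle Y\rangle\le1/2$. Also $Y_o\le1/6$. Put $\Psi^*=\max(\Psi-Y,0)$.

If $\Psi^*_i=0$, then $(\partial\Psi^*)_i\le0$. If $\Psi^*_i>0$, then $Y_i<\mu_i$, so $i$ is live, and $(\partial\Psi^*)_i\le(\partial\Psi)_i-(\partial Y)_i$. By Lemma 4.2(a) and (5.3),

$$\frac56\le\Psi^*_o=\sum_i\hat x_i(\partial\Psi^*)_i\le\langle Y\rangle+Q\sum_{v\in J}\langle U^v\rangle\le\frac12+\frac{168}{700}<\frac56 .$$

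This contradiction proves the theorem. □

The two bounds together determine the exponent.

**THEOREM 5.7:** *Fix $r\ge1$ and $\kappa\ge2r+3$, and consider problems satisfying Assumption A with $0<\varepsilon\le1$. For a real number $\alpha$, the following are equivalent:*

(a) *for some polynomial $P$, every such problem has a $\kappa$-sparse $\varepsilon$-reformulation with at most $P(N,H)\,\varepsilon^{-\alpha}$ rows;*

(b) *for some polynomial $P$, every such acyclic network has an $\varepsilon$-reformulation with at most $P(N,H)\,\varepsilon^{-\alpha}$ columns;*

(c) $\alpha\ge r/2$.

*Proof:* (c) → (a), (b): This is Theorem 3.1.

(a) → (c) and (b) → (c): Let $P$ have degree $k$. Applying Theorem 5.1 and letting $\varepsilon\to0$ gives $\alpha+k\gamma\ge r/2-\gamma$ for every $\gamma\in(0,1/2)$. □

## REFERENCES

1. E. ALTMAN, *Constrained Markov Decision Processes*, Chapman and Hall, 1999.
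2. F. AURENHAMMER, F. HOFFMANN and B. ARONOV, *Minkowski-Type Theorems and Least-Squares Clustering*, Algorithmica, 20, 1998, pp. 61-76.
3. R. BELLMAN, *Dynamic Programming*, Princeton University Press, 1957.
4. R. A. BERRY and R. G. GALLAGER, *Communication over Fading Channels with Delay Constraints*, IEEE Trans. Information Theory, 48, 2002, pp. 1135-1149.
5. R. C. CHEN and G. L. BLANKENSHIP, *Dynamic Programming Equations for Discounted Constrained Stochastic Control*, IEEE Trans. Automatic Control, 49, 2004, pp. 699-709.
6. C.-S. CHOW and J. N. TSITSIKLIS, *The Complexity of Dynamic Programming*, J. Complexity, 5, 1989, pp. 466-488.
7. R. M. DUDLEY, *Metric Entropy of Some Classes of Sets with Differentiable Boundaries*, J. Approximation Theory, 10, 1974, pp. 227-236.
8. M. O. JACKSON and H. F. SONNENSCHEIN, *Overcoming Incentive Constraints by Linking Decisions*, Econometrica, 75, 2007, pp. 241-257.
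9. C. HERTRICH and G. LOHO, *Neural Networks and (Virtual) Extended Formulations*, arXiv:2411.03006, 2024.
10. M. JERRUM and M. SNIR, *Some Exact Complexity Results for Straight-Line Computations over Semirings*, J. ACM, 29, 1982, pp. 874-897.
11. G. J. KOEHLER, *Value Convergence in a Generalized Markov Decision Process*, SIAM J. Control and Optimization, 17, 1979, pp. 180-186.
12. G. J. KOEHLER, *A Generalized Markov Decision Process*, RAIRO Recherche opérationnelle, 14, 1980, pp. 349-354.
13. N. V. KRYLOV, *Controlled Diffusion Processes*, Springer, 1980.
14. M. LI and P. VITÁNYI, *Reversibility and Adiabatic Computation: Trading Time and Space for Energy*, Proc. Royal Society London A, 452, 1996, pp. 769-789.
15. R. K. MARTIN, R. L. RARDIN and B. A. CAMPBELL, *Polyhedral Characterization of Discrete Dynamic Programming*, Operations Research, 38, 1990, pp. 127-138.
16. J. McMAHAN, *Polynomial-Time Approximability of Constrained Reinforcement Learning*, Proc. International Conference on Machine Learning, 2025.
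17. A. B. PIUNOVSKIY and X. MAO, *Constrained Markovian Decision Processes: The Dynamic Programming Approach*, Operations Research Letters, 27, 2000, pp. 119-126.
18. R. RAZ and P. McKENZIE, *Separation of the Monotone NC Hierarchy*, Combinatorica, 19, 1999, pp. 403-435.
19. A. F. VEINOTT Jr., *Discrete Dynamic Programming with Sensitive Discount Optimality Criteria*, Ann. Math. Stat., 40, 1969, pp. 1635-1660.
20. A. F. VEINOTT Jr., *Extreme Points of Leontief Substitution Systems*, Linear Algebra and Its Applications, 1, 1968, pp. 181-194.
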